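# Finite-time control by noise alone: The exact energy law for linear networks and sharp asymptotics for nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller acting only on the noise term can bring a dynamical system to rest in finite time. We ask for the largest probability, over all such controllers, of reaching the origin by time $T$ with quadratic energy at most $E$. For every linear network and every choice of driver nodes, the answer is $\operatorname{erfc}(F_T/\sqrt{2E})$, where $F_T$ is the minimum fuel of the deterministic impulsive problem. For locally Lipschitz systems with a one-sided growth bound and a local controllability property, the same expression is a lower bound. If all coordinates are actuated, this bound is logarithmically sharp as $E\to0$, while a convexified fuel gives the exact coefficient of $E^{-1/2}$ in the optimal failure probability as $E\to\infty$. If, in addition, the radial damping is asymptotic to a superlinear power, the optimal failure probability is stretched exponential, and we find its exponent and constant.

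**Keywords:** finite-time stochastic control, energy consumption, minimum fuel, pinning control

## 1. Introduction

Time and energy are the two basic costs of controlling a complex system. For controllers acting on the drift, their trade-off has been studied in open loop (Yan et al., 2012) and in closed loop (Sun et al., 2017). Noise can also stabilize a system (Arnold et al., 1983; Mao, 1994), and it has been deliberately injected through input channels for this purpose (Nishimura et al., 2011).

Less is known about what noise costs. Zhang et al. (2022) bounded the time and a truncated energy needed by linear and neural noise feedbacks to reach a small ball. Peng and Zhou (2023) designed a noise feedback, acting on all coordinates, that reaches the origin itself. They bounded its mean hitting time and its mean $L^q$ energy for certain $q<1$. These are upper bounds for particular controllers.

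The controllability theory of linear stochastic systems treats all controllers at once, but under moment assumptions (Wang et al., 2016). In the square-integrable class, the classification of Lü and Wang (2026) shows that null controllability fails when the drift is uncontrolled. This leaves a natural question: *given a deadline, what is the best distribution of quadratic energy that noise alone can achieve?*

We answer it exactly for linear networks with arbitrary driver nodes. The best energy has the law of $F_T^2/Z^2$, where $Z$ is standard normal and $F_T$ is the deterministic minimum fuel. Thus an $L^2$ problem for noise is governed by an $L^1$ problem for the drift. For the nonlinear class of Peng and Zhou, with all coordinates actuated, we give two bounds valid for every budget. One is asymptotically sharp for small budgets and the other for large budgets. We then show that superlinear power-law damping removes the heavy tail, and compute the rate that replaces it.

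Several ingredients are classical. Running a stochastic integral on a fast clock until it hits a prescribed value is the device of Dudley (1977). The dual formula for minimum fuel is found in Neustadt (1964). For scalar systems without drift, our tail constant reduces to the known relation between the lost mean of a local martingale and the tail of its quadratic variation (Elworthy et al., 1997). Steering on intervals that accumulate at the deadline is also standard; see, for example, Lü and Wang (2026).

Section 2 sets up the problem, and Section 3 states the theorems with examples. Section 4 compares noise with drift control. Section 5 contains the proofs, and Section 6 lists remaining questions.

**Notations.** The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $B_t$ is a scalar Brownian motion with its augmented filtration. We write $H_a$ for the time at which a standard Brownian motion first hits $a\ge0$, and
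$$\Lambda(a,E)\triangleq\mathbb P(H_a\le E)=\operatorname{erfc}\big(a/\sqrt{2E}\big),\qquad \Lambda(\infty,E)\triangleq0 .$$

## 2. Model Formulation

Consider
$$dx_t=f(x_t)\,dt+Gu_t\,dB_t,\tag{1}$$
with a deterministic initial state $x_0\in\mathbb R^n\setminus\{0\}$. The matrix $G\in\mathbb R^{n\times m}$ selects the driver nodes. Peng and Zhou (2023) treat $G=I$. We assume their two conditions throughout.

**Condition 1.** The field $f$ is locally Lipschitz and $f(0)=0$.

**Condition 2.** There is $L>0$ with $\langle x,f(x)\rangle\le L\|x\|^2$ for all $x$.

A *controller* is any progressively measurable process $u$ such that $S_t\triangleq\int_0^t\|u_s\|^2ds<\infty$ a.s. for all $t$. Put $M_t\triangleq\int_0^tu_s\,dB_s$.

The process $x-GM$ solves an ordinary differential equation, so (1) has a unique local solution. By Itô's formula, $e^{-2Lt}\|x_t\|^2$ is at most $\|x_0\|^2+\|G\|^2S_t$ plus a local martingale. When stopped at a fixed level of $S$, that local martingale is bounded below and so has bounded paths. Hence there is no explosion.

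Let $\phi_t$ be the uncontrolled flow, and set
$$\tau\triangleq\inf\{t\ge0:x_t=0\},\qquad \mathcal E_q\triangleq\int_0^\tau\|u_t\|^q\,dt .$$
Controllers are switched off at $\tau$, so that $\{\tau\le T\}=\{x_T=0\}$. In constructions we impose this only at the end, since doing so can only reduce the energy.

**Definition 1.** For $T,E>0$, the *optimal success probability* is
$$P(x_0,T,E)\triangleq\sup_u\mathbb P(\tau\le T,\ \mathcal E_2\le E).$$

**Definition 2.** A *plan* for $(x,T)$ consists of finitely many times $0\le t_1<\dots<t_N<T$ and vectors $a_i\in\mathbb R^m$ with the following property. The path that starts at $x$, follows $\dot y=f(y)$ and jumps by $Ga_i$ at time $t_i$ satisfies $y_T=0$. The *fuel* of the plan is $\sum_i\|a_i\|$. The *minimum fuel* $F_T(x)\in[0,\infty]$ is the infimum over all plans.

Some statements need deterministic controllability.

**Condition 3.** For every $T>0$, $F_T(x)\to0$ as $x\to0$.

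**Condition 4.** For every $T>0$, $F_T$ is finite on $\mathbb R^n$.

**Remark 1.** Both conditions hold for $G=I$, since then $F_T(x)\le\|x\|$. By the implicit function theorem, Condition 3 also holds if $f$ is $C^1$ near $0$ and $(Df(0),G)$ satisfies the Kalman rank condition.

**Definition 3.** Let $G=I$. A *certificate* is a family $(V_s)_{s>0}$ of convex functions on $\mathbb R^n$ such that
$$0\le V_s(x)\le\|x\|,\qquad V_{s+h}(x)\le V_s(\phi_hx)\quad(s,h>0).\tag{2}$$
The *convexified fuel* $\widehat F_s$ is the pointwise supremum of all certificates. It is itself a certificate.

For $G=I$, the minimum fuel satisfies (2), but it need not be convex.

## 3. Optimal Energy for Stabilization

### 3.1 Linear networks

**Theorem 1.** Let $f(x)=Ax$ and let $G$ be arbitrary. For all $T,E>0$,
$$P(x_0,T,E)=\operatorname{erfc}\left(\frac{F_T(x_0)}{\sqrt{2E}}\right).\tag{3}$$
Here
$$F_T(x_0)=\sup\Big\{\langle\eta,x_0\rangle:\ \max_{0\le t\le T}\|G^{\top}e^{-A^{\top}t}\eta\|\le1\Big\},\tag{4}$$
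which is finite exactly when $x_0\in\mathcal R\triangleq\operatorname{range}[G,AG,\dots,A^{n-1}G]$. In that case, a single sequence of controllers with $\tau\le T$ a.s. approaches (3) uniformly in $E$.

In particular, noise alone can steer every state to zero by a fixed deadline, almost surely, if and only if the Kalman rank condition holds.

**Example 1.** Consider a mass at rest at distance $d>0$ from its target and driven only by a white-noise force:
$$dx_1=x_2\,dt,\qquad dx_2=u\,dB_t .$$
A plan must satisfy $\sum a_i=0$ and $\sum t_ia_i=d$. Hence $d=\sum(t_i-T/2)a_i\le\frac T2\sum|a_i|$. Two opposite impulses near the ends of $[0,T]$ approach equality. Thus $F_T=2d/T$ and
$$P=\operatorname{erfc}\left(\frac{\sqrt2\,d}{T\sqrt E}\right).$$

### 3.2 Nonlinear systems

**Theorem 2.** Assume Conditions 1–3 and $F_T(x_0)<\infty$.

(a) For every $\varepsilon>0$ and $q\in(0,2)$, there is a controller with $\mathcal E_q\le\varepsilon$ a.s. and
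$$\mathbb P(\tau\le T,\ \mathcal E_2\le E)\ge\Lambda(F_T(x_0)+\varepsilon,E)-\varepsilon\quad\text{for all }E>0 .$$
Under Condition 4, it can also be chosen with $\tau\le T$ a.s.

(b) If $s\mapsto F_s(x_0)$ is right-continuous at $T$, then
$$\lim_{E\to0}2E\log P(x_0,T,E)=-F_T(x_0)^2 .$$
Right-continuity fails for at most countably many $T$, and never fails when $G=I$.

**Theorem 3.** Assume Conditions 1 and 2, and let $G=I$. For all $T,E>0$,
$$\operatorname{erfc}\left(\frac{F_T(x_0)}{\sqrt{2E}}\right)\le P(x_0,T,E)\le\operatorname{erfc}\left(\frac{\widehat F_T(x_0)}{\sqrt{2E}}\right).\tag{5}$$
Moreover,
$$\lim_{E\to\infty}\sqrt{\frac{\pi E}2}\,\big[1-P(x_0,T,E)\big]=\inf_{u:\ \tau\le T\text{ a.s.}}\ \limsup_{E\to\infty}\sqrt{\frac{\pi E}2}\,\mathbb P(\mathcal E_2>E)=\widehat F_T(x_0).\tag{6}$$

Convexity appears because noise can split a state into two states with the same mean, at a cost that does not affect the $E^{-1/2}$ tail. If every $F_s$ is convex, then $F$ is a certificate and the two bounds in (5) coincide.

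**Example 2.** If $\langle x,f(x)\rangle\ge-\ell\|x\|^2$ with $\ell\ge0$, then $e^{-\ell s}\|x\|$ is a certificate. Every controller therefore obeys
$$\mathbb P(\tau\le T,\ \mathcal E_2\le E)\le\Lambda(e^{-\ell T}\|x_0\|,E).$$
This covers the Lorenz system, for which $\langle x,f(x)\rangle$ is a quadratic form. For such systems, $\tau\le T$ a.s. forces $\mathbb E\sqrt{\mathcal E_2}=\infty$.

**Example 3.** Take the bistable neuron $f(x)=-x+2\tanh x$, with $G=1$ and positive equilibrium $x^*$. Let $0<x_0\le x^*$. The function $\min\{|x|,x^*\}$ is $1$-Lipschitz and does not decrease along the flow, so $F_T(x_0)=x_0$. Convexity and (2) give
$$\frac{\widehat F_T(x_0)}{x_0}\le\lim_{y\to\infty}\frac{\widehat F_T(y)}{y}\le\lim_{y\to\infty}\frac{\phi_Ty}{y}=e^{-T}.$$
Example 2 gives the reverse inequality. Small budgets are thus governed by $x_0$, and large budgets by $e^{-T}x_0$. So no formula of the form (3) holds for general nonlinear systems.

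Stronger damping makes the constant in (6) vanish.

**Theorem 4.** Assume Conditions 1 and 2, and let $G=I$. Suppose that for some $c,\gamma>0$,
$$\langle x,f(x)\rangle/\|x\|^{2+\gamma}\to-c\quad\text{as }\|x\|\to\infty .$$
Put $\kappa\triangleq\max_{0<\theta<\pi/2}\theta^{1+\gamma}\cot\theta$, and fix $T>0$.

(a) As $E\to\infty$,
$$-\log\big[1-P(x_0,T,E)\big]\sim\Gamma(T,E)\triangleq\frac{2+\gamma}{2\gamma}\,(\gamma c\kappa T)^{\frac2{2+\gamma}}E^{\frac\gamma{2+\gamma}} .$$

(b) There is a switching feedback with $\tau\le T$ a.s. for which every moment of $\mathcal E_2$ is bounded uniformly in $x_0$.

**Example 4.** The Stuart–Landau oscillator $\dot z=(1+i\Omega-|z|^2)z$ has $c=1$, $\gamma=2$ and $\kappa\approx0.681$. Hence
$$1-P=\exp\big[-(\sqrt{2\kappa}+o(1))\sqrt{TE}\big].$$
In contrast, no noise controller brings its linearization at the origin to rest in a.s. finite time with finite mean quadratic energy (see Section 4).

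## 4. Comparison with Deterministic Control

Let $(A,G)$ satisfy the Kalman condition. Let $\mathcal D_T$ be the least value of $\int_0^T\|v\|^2dt$ among inputs steering $\dot x=Ax+Gv$ from $x_0$ to $0$. Which scheme is cheaper depends on how cost is measured.

*Exponents below two.* By Theorem 2(a), noise meets any deadline with arbitrarily small $\mathcal E_q$, almost surely, for each $q\in(0,2)$. These energies impose no trade-off with time.

*Quadratic energy in probability.* Every successful input satisfies $x_0=-\int_0^Te^{-At}Gv\,dt$. Formula (4) and the Cauchy–Schwarz inequality then give $F_T(x_0)^2\le T\mathcal D_T$. Consequently,
$$P(x_0,T,\mathcal D_T)\ge\operatorname{erfc}\sqrt{T/2},$$
with equality for $A=0$ and $G=I$. For short deadlines, noise therefore stays within the best deterministic energy with probability close to one, uniformly over networks. Since $u$ and $v$ have different physical units, this comparison presupposes a fixed unit of time.

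*Quadratic energy in the mean.* By (3), $\tau\le T$ a.s. forces $\mathbb E\sqrt{\mathcal E_2}=\infty$. Dropping the deadline does not help if $A^\top w=\lambda w$ with $\operatorname{Re}\lambda\ge0$ and $w^\top x_0\ne0$. Indeed, every plan satisfies $w^\top x_0=-\sum e^{-\lambda t_i}w^\top Ga_i$. Hence $F_T(x_0)\ge|w^\top x_0|/\|G^\top w\|$ for all $T$, and $\mathbb E\sqrt{\mathcal E_2}=\infty$ whenever $\tau<\infty$ a.s.

## 5. Analytical Validation

We use three standard facts (Karatzas and Shreve, 1991).

**(F1)** The sum of independent copies of $H_a$ and $H_b$ has the law of $H_{a+b}$. Also $\sqrt{\pi E/2}\,\mathbb P(H_a>E)\to a$ as $E\to\infty$, and $2E\log\Lambda(a,E)\to-a^2$ as $E\to0$.

**(F2)** A continuous local martingale $X$ with $X_0=0$ is a Brownian motion run on the clock $\langle X\rangle$. In particular, $\mathbb P(X_T\le-a,\ \langle X\rangle_T\le E)\le\Lambda(a,E)$ for $a\ge0$.

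**(F3)** Itô's formula holds for a scalar function with locally absolutely continuous derivative, applied to a continuous semimartingale.

### 5.1 Replacing impulses by noise

**Lemma 1.** Let a plan for $(x,T)$ have fuel $a$, and let $r,\varepsilon>0$ and $q\in(0,2)$. There are a controller on $[0,T]$ and an open ball $U\ni x$ such that:

- $S_T$ has the law of $H_a$;
- $\int_0^T\|u\|^qdt\le\varepsilon$;
- $\mathbb P(\|x_T\|>r)\le\varepsilon$ for every initial state in $U$.

*Proof.* Discard zero impulses. Take $h$ so small that the windows $[t_i,t_i+h)$ are disjoint and lie in $[0,T)$. In window $i$, use
$$u_t=(t_i+h-t)^{-1/2}\,a_i/\|a_i\|$$
until $\int_{t_i}^t(t_i+h-s)^{-1/2}dB_s$ first equals $\|a_i\|$. Set $u=0$ at all other times.

The clock of this integral diverges at the end of the window, so the level is reached inside it. The window adds exactly $a_i$ to $M$ and uses energy distributed as $H_{\|a_i\|}$. The windows are independent, so (F1) gives the law of $S_T$. Also $\int\|u\|^qdt\le Nh^{1-q/2}/(1-q/2)$, which tends to zero with $h$.

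After each window is rescaled to unit length, the law of the stopped integrals does not depend on $h$. We may therefore realize the corresponding paths $M^h$ on one probability space so that they are a.s. bounded uniformly in $h$. They converge to $\widetilde M_t=\sum_{t_i\le t}a_i$ for every $t\notin\{t_i\}$.

Let $x^h$ be the solution started at $x'$, and let $y$ be the path of the plan. Then $z^h=x^h-GM^h$ solves $\dot z=f(z+GM^h)$, and $y-G\widetilde M$ solves the same equation with $\widetilde M$. Gronwall's inequality bounds their distance on $[0,T]$ by
$$C\Big(\|x'-x\|+\int_0^T\|M^h_t-\widetilde M_t\|\,dt\Big)$$
whenever this quantity is below $1$. Here $C$ is random but does not depend on $h$ or $x'$. Since $M^h_T=\widetilde M_T$, we obtain $x^h_T\to0$ in probability as $(h,x')\to(0,x)$. ∎

*Proof of Theorem 2(a).* Choose a plan with fuel less than $F_T(x_0)+\varepsilon/2$. Its path vanishes after the last impulse, so it is a plan for some horizon $T_0<T$. Put $T_j=2^{-j}(T-T_0)$ for $j\ge1$. By Condition 3, choose $r_j\downarrow0$ such that
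$$F_{T_j}(x)<\varepsilon2^{-j-1}\quad\text{for }\|x\|\le r_j .$$

We run consecutive stages of lengths $T_0,T_1,\dots$. Stage $j$ uses Lemma 1 with radius $r_{j+1}$ and tolerance $\varepsilon2^{-j-1}$. Stage $0$ uses the chosen plan.

Call stage $j\ge1$ *regular* if it starts in $\{\|x\|\le r_j\}$. Each point of this set has a plan with fuel below $\varepsilon2^{-j-1}$, and hence a ball $U$ from Lemma 1. Take a countable subcover, and use the controller of the first ball containing the current state. This choice is measurable. In an irregular stage, do the same with arbitrary plans if Condition 4 holds, and put $u=0$ otherwise.

Given the past, the energy of a regular stage $j$ is stochastically dominated by $H_{\varepsilon2^{-j-1}}$. By (F1), the total energy of stage $0$ and all regular stages is dominated by $H_{F_T(x_0)+\varepsilon}$. Under Condition 4, the Borel–Cantelli lemma shows that only finitely many stages are irregular. Otherwise irregular stages cost nothing. In both cases $S_T<\infty$ a.s., so $x$ is continuous at $T$. Put $u=0$ after $T$.

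If all but finitely many stages are regular, then $x_T=0$. With probability at least $1-\varepsilon$, all of them are regular. Finally, the $L^q$ costs sum to at most $\varepsilon$. This proves every claim. ∎

*Proof of Theorem 1.* Plans are characterized by $x=-\sum e^{-At_i}Ga_i$. The ranges of $e^{-At}G$ for $0\le t<T$ span $\mathcal R$. Hence $F_T$ is a norm on $\mathcal R$ and is infinite elsewhere.

If $x_0\notin\mathcal R$, choose $\eta\perp\mathcal R$ with $\langle\eta,x_0\rangle>0$. Then $\langle\eta,e^{-At}x_t\rangle$ is constant under every controller. So $P=0$, and both sides of (4) are infinite.

Let $x_0\in\mathcal R$. The characterization of plans gives "$\ge$" in (4). By the Hahn–Banach theorem, there is $\eta$ with $\langle\eta,x_0\rangle=F_T(x_0)$ and $\langle\eta,\cdot\rangle\le F_T$ on $\mathcal R$. Since $F_T(e^{-At}Ga)\le\|a\|$ for $t<T$, this $\eta$ satisfies the constraint in (4). This proves (4).

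For any controller, the process
$$X_t=\langle\eta,e^{-At}x_t-x_0\rangle=\int_0^t\langle G^\top e^{-A^\top s}\eta,u_s\rangle\,dB_s$$
satisfies $\langle X\rangle_T\le S_T$. On $\{x_T=0\}$ we have $X_T=-F_T(x_0)$. So (F2) gives "$\le$" in (3).

The system restricted to the invariant space $\mathcal R$ satisfies Conditions 1–4, and Theorem 2(a) gives "$\ge$". The approximation is uniform in $E$ because $\sup_E|\Lambda(a+\varepsilon,E)-\Lambda(a,E)|\to0$ as $\varepsilon\to0$ when $a>0$. ∎

### 5.2 Estimation for small budgets

*Proof of Theorem 2(b).* Part (a) and (F1) give $\liminf_{E\to0}2E\log P\ge-F_T(x_0)^2$.

For the converse, fix $0<a<F_T(x_0)$, and choose $\delta>0$ with $F_{T+\delta}(x_0)>a$. Given a controller and an integer $N$, put $\theta_0=0$ and
$$\theta_{j+1}=\inf\{t>\theta_j:\|M_t-M_{\theta_j}\|=a/N\}.$$

We claim that, for some $N$ independent of the controller, $x_T=0$ implies $\theta_N\le T$. Suppose that $x_T=0$ and $\theta_N>T$. The step function equal to $M_{\theta_j}$ on $[\theta_j,\theta_{j+1})$ stays within $a/N$ of $M$ and has total variation at most $a$ on $[0,T]$. By Condition 2, the impulsive path $y$ that it drives from $x_0$ satisfies
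$$\|y_t\|\le e^{LT}(\|x_0\|+\|G\|a).$$
For large $N$, Gronwall's inequality gives $\|y_T\|=\|y_T-x_T\|\le C/N$, with a deterministic $C$ independent of $u$. Therefore
$$F_{T+\delta}(x_0)\le a+\sup_{\|z\|\le C/N}F_\delta(z).$$
For large $N$, this contradicts Condition 3 and the choice of $\delta$. The claim follows.

For $\lambda>0$, the Hessian of $\cosh(\lambda\|z\|)$ is at most $\lambda^2\cosh(\lambda\|z\|)I$. So
$$\cosh(\lambda\|M_t-M_{\theta_j}\|)\,e^{-\lambda^2(S_t-S_{\theta_j})/2}$$
is a supermartingale after $\theta_j$. Successive conditioning yields
$$\mathbb E\big[e^{-\lambda^2S_{\theta_N}/2};\ \theta_N<\infty\big]\le\cosh(\lambda a/N)^{-N}\le2^Ne^{-\lambda a}.$$
Taking $\lambda=a/E$ gives $P\le2^Ne^{-a^2/(2E)}$. Let $E\to0$ and then $a\uparrow F_T(x_0)$.

The function $s\mapsto F_s(x_0)$ is nonincreasing, so it has at most countably many discontinuities. Now let $G=I$ and $\delta<T$. Paths of plans for $(x_0,T+\delta)$ with fuel at most $\|x_0\|$ stay in a fixed ball, on which $\|f\|\le\mu$, say. The norm of such a path at time $T-\delta$ is at most its remaining fuel plus $2\mu\delta$. Jumping to zero at that time shows $F_T(x_0)\le F_{T+\delta}(x_0)+2\mu\delta$, which gives right-continuity. ∎

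### 5.3 Estimation for large budgets

*Proof of Theorem 3.* The lower bound in (5) follows from Theorem 2(a).

**I: The upper bound.** Let $V=\widehat F$ and put $V_0(x)=\|x\|$. Then (2) also holds for $s=0$, since $V_h(x)\le\|\phi_{h-\delta}x\|$ for all small $\delta>0$. A convex function lying between $0$ and $\|\cdot\|$ has all its subgradients in the unit ball.

Fix a controller, and put $h=T/N$ and $t_i=ih$. Let $p_i$ be the subgradient of least norm of $V_{T-t_{i+1}}$ at $\phi_hx_{t_i}$. It is a Borel function of $x_{t_i}$. Convexity and (2) give
$$V_{T-t_{i+1}}(x_{t_{i+1}})\ge V_{T-t_i}(x_{t_i})+\langle p_i,\ x_{t_{i+1}}-\phi_hx_{t_i}\rangle .$$
Summing over $i$, we obtain $\|x_T\|\ge V_T(x_0)+X_T-R_N$, where
$$X_t=\sum_i\langle p_i,M_{t\wedge t_{i+1}}-M_{t\wedge t_i}\rangle,\qquad R_N=\sum_i\int_{t_i}^{t_{i+1}}\|f(x_s)-f(\phi_{s-t_i}x_{t_i})\|\,ds .$$
The process $X$ is a local martingale with $\langle X\rangle_T\le S_T$. By continuity of the paths, $R_N\to0$ a.s. For $0<\varepsilon<V_T(x_0)$, (F2) gives
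$$\mathbb P(\tau\le T,\ \mathcal E_2\le E)\le\Lambda(V_T(x_0)-\varepsilon,E)+\mathbb P(R_N>\varepsilon).$$
Let $N\to\infty$ and $\varepsilon\to0$. If $V_T(x_0)=0$, the bound is trivial. This proves (5).

Denote the infimum in (6) by $\mathcal C_T(x_0)$, with $\mathcal C_T(0)=0$. By (5) and (F1), the lower limit of $\sqrt{\pi E/2}\,(1-P)$ is at least $\widehat F_T(x_0)$. Its upper limit is at most $\mathcal C_T(x_0)$. It remains to show $\mathcal C\le\widehat F$.

**II: A fallback controller.** From a state $x$, use $u_t=x_t/\sqrt{\delta-t}$ on $[0,\delta)$. Let $Z$ be the stochastic exponential of $\int_0^t(\delta-s)^{-1/2}dB_s$. Itô's formula for $\log\|x_t\|$ gives
$$\|x_t\|\le e^{L\delta}\|x\|Z_t .$$
The positive local martingale $Z$ starts at $1$ and tends to $0$ as $t\uparrow\delta$. By (F2), $\langle Z\rangle_\delta$ has the law of $H_1$. Hence $x_\delta=0$ and $S_\delta\le e^{2L\delta}\|x\|^2\langle Z\rangle_\delta$.

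Thus $\mathcal C_\delta(x)\le e^{L\delta}\|x\|$. Since $\mathcal C_s$ is nonincreasing in $s$, it follows that $\mathcal C_s(x)\le\|x\|$ for all $s$. Waiting for a time $h$ also gives $\mathcal C_{s+h}(x)\le\mathcal C_s(\phi_hx)$.

**III: Splitting a state.** Let $x=\lambda_0y_0+\lambda_1y_1$, where $\lambda_i>0$ and $\lambda_0+\lambda_1=1$. We show that
$$\mathcal C_{s'}(x)\le\lambda_0\mathcal C_s(y_0)+\lambda_1\mathcal C_s(y_1)\quad\text{for }s'>s.\tag{7}$$
Put $R=1+\max_i\|y_i\|$ and $\mu=\max_{\|z\|\le R}\|f(z)\|$, and let $K$ be large.

First use $u=K(y_1-y_0)$ until $\lambda_1+KB_t$ hits $\{0,1\}$, but for at most time $1/K$. During this phase the state stays within $\mu/K$ of $y_0+(\lambda_1+KB_t)(y_1-y_0)$. The probability of hitting $i\in\{0,1\}$ tends to $\lambda_i$ as $K\to\infty$.

If $i$ is hit, next use $u=K(x_t-y_i)/\rho_t$, where $\rho_t=\|x_t-y_i\|$. Stop when $\rho$ hits $\{0,1\}$ or after a further time $1/K$. In this phase $d\rho=b_t\,dt+K\,dB_t$ with $|b_t|\le\mu$. Let $\theta$ be its duration. Applying Itô's formula to $\rho^2$ and $\rho$, conditionally on the start of the phase, gives
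$$\mathbb E\theta\le\frac1{K^2-2\mu},\qquad \mathbb P(\rho\text{ ends at }1)\le\frac\mu K+\mu\,\mathbb E\theta .$$
Also $\mathbb P(\theta=1/K)\le K\,\mathbb E\theta$. So the two phases end exactly at $y_i$ with probability $\lambda_i+o(1)$. They take time at most $2/K$, keep $\|x_t\|\le R$, and use energy bounded by a constant depending on $K$.

On reaching $y_i$, continue with a controller that is within $\varepsilon$ of $\mathcal C_s(y_i)$. In all other cases use step II with $\delta=s$. A bounded amount of energy does not change the upper limit in (6). For $2/K<s'-s$, the strong Markov property therefore gives
$$\mathcal C_{s'}(x)\le\sum_i(\lambda_i+o(1))(\mathcal C_s(y_i)+\varepsilon)+o(1)\,e^{Ls}R .$$
Letting $K\to\infty$ and $\varepsilon\to0$ proves (7).

Finally, put $W_s=\lim_{t\uparrow s}\mathcal C_t$. By (7), each $W_s$ is convex. By step II, $W$ satisfies (2). So $W$ is a certificate, and $\mathcal C\le W\le\widehat F$. ∎

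### 5.4 Estimation under superlinear damping

Here $G=I$. Before $\tau$, put $r_t=\|x_t\|$, $e_t=x_t/r_t$ and $b(x)=\langle x,f(x)\rangle/\|x\|$. Then
$$dr_t=\Big[b(x_t)+\frac{\|u_t\|^2-\langle e_t,u_t\rangle^2}{2r_t}\Big]dt+\langle e_t,u_t\rangle\,dB_t.\tag{8}$$
Direct minimization shows that
$$\Gamma(T,E)=\min_{\omega>0}\Big\{\frac{\omega^2E}2+c\kappa\omega^{-\gamma}T\Big\},\quad\text{attained at }\ \omega(T,E)=\Big(\frac{\gamma c\kappa T}E\Big)^{\frac1{2+\gamma}}.\tag{9}$$

**Lemma 2.** Under the assumptions of Theorem 4, let $\varepsilon\in(0,1)$. There are $\omega_0,C>0$ and, for each $0<\omega\le\omega_0$, a bounded feedback $u^\omega$ with the following property. Run it until $\tau$ or until
$$J_t\triangleq\omega^2S_t/2+c\kappa\omega^{-\gamma}t$$
reaches a level $D$. From any initial state, the probability that this run ends away from the origin is at most $Ce^{-(1-\varepsilon)D}$.

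We call such a run an $(\omega,D)$-*block*.

*Proof.* Let $\theta_*$ attain $\kappa$. Choose $\delta>0$ such that $\theta_*+2\delta<\pi/2$ and
$$\theta^{1+\gamma}\cot(\theta+\delta)\ge\sqrt{1-\varepsilon}\,\kappa\quad\text{on }[\theta_*,\theta_*+\delta].$$
Put $\psi(\theta)=\sin(\theta+\delta)$ on $[0,\theta_*+\delta]$. Extend $\psi$ to a $C^1$ function on $[0,\infty)$ by keeping $\theta^{1+\gamma}\psi'/\psi$ constant. Then $\psi$ is increasing and at least $\sin\delta$. It is bounded because $\gamma>0$.

Choose $\omega_0$ so that $b(x)\le-\sqrt{1-\varepsilon}\,c\|x\|^{1+\gamma}$ for $\|x\|\ge\theta_*/\omega_0$. Let $\chi$ be a Lipschitz cutoff equal to $1$ on $[0,\theta_*]$ and to $0$ beyond $\theta_*+\delta$. Set
$$u^\omega(x)=K\chi(\omega\|x\|)\,x/\|x\| .$$
This feedback is locally Lipschitz away from $0$, so the closed loop is well defined up to $\tau$.

By (8) and (F3), the drift of $Y_t=\psi(\omega r_t)e^{(1-\varepsilon)J_t}$ equals $e^{(1-\varepsilon)J_t}$ times
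$$-\frac{\varepsilon\omega^2}2\|u^\omega\|^2\psi+\Big[\omega b\psi'+(1-\varepsilon)c\kappa\omega^{-\gamma}\psi\Big].$$
For $\omega r\ge\theta_*$, the bracket is nonpositive by the choices of $\delta$ and $\omega_0$. For $\omega r\le\theta_*$, we have $\|u^\omega\|=K$ and $\omega r\psi'\le\psi$, so the bracket is at most $(L+c\kappa\omega^{-\gamma})\psi$. Take
$$K^2=2(L+c\kappa\omega^{-\gamma})/(\varepsilon\omega^2).$$
Then $Y$ is a nonnegative local supermartingale up to $\tau$. Optional stopping gives the claim with $C=\sup\psi/\sin\delta$. ∎

*Proof of Theorem 4.*

**I: No controller beats the rate.** Fix $c'>c$. There is $\ell\geq0$ with $b(x)\ge-c'\|x\|^{1+\gamma}-\ell\|x\|$ for all $x\neq0$. Let $\Psi(r)=\sin(\min\{\omega r,\pi/2\})$. Then
$$\Psi'\ge0,\qquad\Psi''\ge-\omega^2\Psi,\qquad r\Psi'\le\Psi,\qquad r^{1+\gamma}\Psi'\le\kappa\omega^{-\gamma}\Psi .$$
Put $\mu=c'\kappa\omega^{-\gamma}+\ell$. By (8) and (F3), under every controller $\Psi(r_t)e^{\omega^2S_t/2+\mu t}$ is a local submartingale before $\tau$. It is bounded up to
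$$\sigma=\tau\wedge T\wedge\inf\{t:S_t\ge E+1\},$$
and it vanishes at $\tau$. Hence
$$\Psi(\|x_0\|)\le e^{\omega^2(E+1)/2+\mu T}\,\mathbb P(\sigma<\tau).$$
On $\{\sigma<\tau\}$, either the deadline or the budget is exceeded. Take $\omega=\omega(T,E)$, so that $\log\Psi(\|x_0\|)=O(\log E)$. Letting $E\to\infty$ and then $c'\downarrow c$ gives
$$\limsup_{E\to\infty}\frac{-\log(1-P)}{\Gamma(T,E)}\le1 .$$

**II: The rate is attained.** We retune $\omega$ to the remaining resources. Write the remaining time and energy as $(\alpha T,\beta E)$. Put $\nu=2/(2+\gamma)$, $g=\alpha^\nu\beta^{1-\nu}$ and $\Gamma_0=\Gamma(T,E)$, so that $\Gamma(\alpha T,\beta E)=g\Gamma_0$.

Fix $\varepsilon\in(0,1/2)$. Put $C_1=1/(\varepsilon\min\{\nu,1-\nu\})$, and take an integer $N\ge C_1^2/\varepsilon$. Run up to $\lfloor(1-2\varepsilon)N\rfloor$ blocks with $D=\Gamma_0/N$. Each block uses $\omega=\omega(\alpha T,\beta E)$, evaluated at its start.

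Suppose a block starts with $g\ge\varepsilon$ and consumes fractions $p$ and $p'$ of the remaining time and energy. At the minimizer in (9), the time term is the fraction $\nu$ of the sum. So $J\le D$ reads
$$g\,[\nu p+(1-\nu)p']\le1/N .$$
In particular, $p,p'\le C_1/N\le1/2$. Since $\log(1-p)\ge-p-p^2$ on $[0,1/2]$, the new value of $g$ satisfies
$$g(1-p)^\nu(1-p')^{1-\nu}\ge g-\frac1N-\frac{C_1^2}{N^2}\ge g-\frac{1+\varepsilon}N .$$
By induction, $g\ge1-(1-2\varepsilon)(1+\varepsilon)\ge\varepsilon$ throughout, so neither resource runs out. Moreover $\beta\ge\varepsilon^{1/(1-\nu)}$, so all the values of $\omega$ are at most $\omega_0$ once $E$ is large.

Failure requires every block to miss the origin. Lemma 2 therefore gives
$$1-P\le\big(Ce^{-(1-\varepsilon)\Gamma_0/N}\big)^{\lfloor(1-2\varepsilon)N\rfloor}.$$
Let $E\to\infty$, then $N\to\infty$, and then $\varepsilon\to0$. Together with step I, this proves (a).

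**III: Finite moments.** Apply Lemma 2 with $\varepsilon=1/2$, and fix $D$ with $Ce^{-D/2}\le1/2$. Run $(\omega_j,D)$-blocks for $j=1,2,\dots$, where $\omega_j=\omega_1j^{-2/\gamma}$ and $\omega_1\le\omega_0$.

Block $j$ lasts at most $D\omega_1^\gamma/(c\kappa j^2)$. These durations sum to at most $T$ when $\omega_1$ is small. Block $j$ uses energy at most $2Dj^{4/\gamma}/\omega_1^2$. From any initial state, more than $j$ blocks are needed with probability at most $2^{-j}$. So $\tau\le T$ a.s., and $\mathcal E_2$ is bounded by a polynomial in a variable with a geometric tail. This proves (b). ∎

## 6. Concluding Remarks

For linear networks, deterministic minimum fuel determines the whole trade-off between time, quadratic energy and reliability for control by noise. For fully actuated systems satisfying Conditions 1 and 2, it governs small budgets, while its convexification gives the coefficient of the heavy tail. Example 4 shows that the possibility of finite mean energy can depend on the dynamics far from the target.

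Three questions remain open here. First, Theorems 3 and 4 use $G=I$, and we do not know the large-budget behavior of nonlinear systems with few driver nodes. Second, our near-optimal controllers use switching and arbitrarily large gains. The upper bounds on success probability also apply to static, bounded or sampled controllers, but we have not determined what those restrictions cost. Third, damping that grows faster than linearly but more slowly than every superlinear power falls between Example 2 and Theorem 4, and its exact failure rate remains to be found.

## References

- Arnold, L., Crauel, H., Wihstutz, V., 1983. Stabilization of linear systems by noise. *SIAM J. Control Optim.* 21, 451–461.
- Dudley, R.M., 1977. Wiener functionals as Itô integrals. *Ann. Probab.* 5, 140–141.
- Elworthy, K.D., Li, X.-M., Yor, M., 1997. On the tails of the supremum and the quadratic variation of strictly local martingales. *Séminaire de Probabilités* 31, 113–125.
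- Karatzas, I., Shreve, S.E., 1991. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer.
- Lü, Q., Wang, Y., 2026. A unified Kalman-type classification of controllability for linear stochastic systems. arXiv:2610.14975.
- Mao, X., 1994. Stochastic stabilization and destabilization. *Systems Control Lett.* 23, 279–290.
- Neustadt, L.W., 1964. Optimization, a moment problem, and nonlinear programming. *J. SIAM Control Ser. A* 2, 33–53.
- Nishimura, Y., Tanaka, K., Wakasa, Y., Yamashita, Y., 2011. Stochastic asymptotic stabilizers for deterministic input-affine systems based on stochastic control Lyapunov functions. arXiv:1112.5808.
- Peng, X., Zhou, S., 2023. Finite-time stochastic control for complex dynamical systems: The estimate for control time and energy consumption. arXiv:2307.07939.
- Sun, Y.-Z., Leng, S.-Y., Lai, Y.-C., Grebogi, C., Lin, W., 2017. Closed-loop control of complex networks: A trade-off between time and energy. *Phys. Rev. Lett.* 119, 198301.
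- Wang, Y., Yang, D., Yong, J., Yu, Z., 2016. Exact controllability of linear stochastic differential equations and related problems. arXiv:1603.07789.
- Yan, G., Ren, J., Lai, Y.-C., Lai, C.-H., Li, B., 2012. Controlling complex networks: How much energy is needed? *Phys. Rev. Lett.* 108, 218703.
- Zhang, J., Zhu, Q., Lin, W., 2022. Neural stochastic control. *Advances in Neural Information Processing Systems* 35. arXiv:2209.07240.
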